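\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\br}{\mathbb{R}}
\newcommand{\LCal}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{On the Optimal Convergence Rate of Multi-Block ADMM\\ over All Penalty Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The alternating direction method of multipliers (ADMM) with $N\ge3$ blocks may diverge. Lin, Ma and Zhang showed that it has ergodic rate $O(1/t)$ when $N-1$ of the functions are strongly convex and the penalty parameter is small. We determine, up to logarithmic factors, the best rate that a predetermined sequence of penalties can guarantee for the iterates, uniformly in $N$, under this strong convexity assumption. It is $t^{-\alpha}$ with $\alpha=\log_2(1+\sqrt2)\approx1.2716$. An explicit sequence, which repeatedly leaves the range of convergent constant penalties, reduces the objective error and the constraint violation of the last iterate to $O((\log\log t/t)^{\alpha})$. It uses no momentum, relaxation, correction or averaging. Conversely, for every sequence of $t$ positive penalties there is a quadratic program with $O(t^2\log^2t)$ blocks on which every iterate has constraint violation $\Omega(t^{-\alpha}/\log^2t)$. For monotone sequences the lower bound is $\Omega(1/t)$. Neither barrier exists for two blocks.
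\end{abstract}

\section{Introduction}

This paper concerns the separable convex program
\begin{equation}\label{prob}
\min\ f(x):=f_1(x_1)+\cdots+f_N(x_N)\qquad\text{s.t.}\quad A_1x_1+\cdots+A_Nx_N=b,
\end{equation}
where the $f_i:\br^{n_i}\to(-\infty,+\infty]$ are closed, proper and convex. Constraints on a single block are included in $f_i$. Write
\[
\LCal_\gamma(x;\lambda)=f(x)-\Big\langle\lambda,\sum_iA_ix_i-b\Big\rangle+\frac\gamma2\Big\|\sum_iA_ix_i-b\Big\|^2 .
\]
Given penalties $\gamma_1,\gamma_2,\ldots>0$, iteration $k$ of the ADMM is
\begin{equation}\label{admm}
\begin{cases}
x_i^{k}\in\argmin_{x_i}\LCal_{\gamma_k}(x_1^{k},\ldots,x_{i-1}^{k},x_i,x_{i+1}^{k-1},\ldots,x_N^{k-1};\lambda^{k-1}),& i=1,\ldots,N,\\[2pt]
\lambda^{k}=\lambda^{k-1}-\gamma_kr^k,\qquad r^k:=\sum_iA_ix_i^k-b.
\end{cases}
\end{equation}

Chen, He, Ye and Yuan \cite{CHYY} showed that \eqref{admm} can diverge for $N=3$, even if all the functions are strongly convex. Han and Yuan \cite{HY} proved convergence for strongly convex functions and a small constant penalty. Lin, Ma and Zhang \cite{LMZ} assumed strong convexity only of $f_2,\ldots,f_N$ and obtained the first sublinear rates. With a small constant penalty, the averaged iterates have objective error and constraint violation $O(1/t)$. A squared residual of the last iterate is $o(1/t)$, which gives $\|r^t\|=o(t^{-1/2})$. Cai, Han and Yuan \cite{CHY}, Li, Sun and Toh \cite{LST} and Tao and Yuan \cite{TY} reduced the number of strongly convex functions to $N-2$. All these results cap the penalty, and none gives a sublinear exponent larger than one.

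For $N=2$ there is no cap. If one function is strongly convex, increasing penalties give $O(1/t^2)$ ergodic rates; see Xu \cite{Xu} and Tian and Yuan \cite{TiY}. Under the assumptions of \cite{LMZ}, the dual problem can also be solved at rate $O(1/t^2)$ for every $N$, by a proximal gradient method with momentum. The penalty is the only parameter of \eqref{admm}. It is therefore natural to ask how fast the unmodified multi-block method can be when this parameter is used in the best way.

The corresponding question for gradient descent has recently been answered. Altschuler and Parrilo \cite{AP} obtained the rate $t^{-\alpha}$, where
\[
\rho:=1+\sqrt2,\qquad\alpha:=\log_2\rho,
\]
from their recursive ``silver'' stepsizes. Rules for composing such schedules were developed in \cite{GSW,ZJ,Rand}. Bok and Altschuler \cite{BA} treated proximal gradient descent, and Abbaszadehpeivasti and Zamani \cite{AZ} studied silver relaxation factors in Douglas--Rachford splitting. Following Ma and Chen \cite{MC}, Ye and Liu \cite{YL} proved that the exponent $\alpha$ is optimal for gradient descent, and Jeong and Hong \cite{JH} proved optimality up to a constant.

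Neither the upper nor the lower bound carries over directly to \eqref{admm}. The residual $r^k$ is not a dual gradient, because each block responds to a different multiplier. Moreover, the penalty changes the subproblems, which are implicit and retain a memory of earlier iterates. For $N=2$ these effects make the exponent $\alpha$ beatable (Remark \ref{rem:two}).

{\bf Our contributions.} We assume that $f_2,\ldots,f_N$ are strongly convex and impose no smoothness or rank condition.
\begin{itemize}
\item We give explicit penalties for which the last iterate of \eqref{admm} has objective error and constraint violation $O((\log\log t/t)^\alpha)$ (Theorem \ref{thm:upper}). They depend only on the horizon and on a bound $L\ge\sum_{i\ge2}\|A_i\|^2/\sigma_i$, where the $\sigma_i$ are the strong convexity moduli. The constants do not depend on $N$.
\item We prove that no predetermined positive penalties, however large or irregular, guarantee a rate better than $t^{-\alpha}/\log^2t$ uniformly in $N$. Monotone penalties cannot guarantee better than $1/t$ (Theorem \ref{thm:lower}).
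\end{itemize}
Several ideas come from the work on gradient descent. The recursive pattern is that of \cite{AP}, and the inequality that we propagate is an analogue of the $s$-composability of \cite{GSW}. Opening a new coordinate at selected long steps is due to \cite{MC}. The extremal argument in Lemma \ref{lem:select} is that of Jung, Cho and Yun, as described and refined in \cite{YL}. The new ingredients are the ADMM inequalities of Lemmas \ref{lem:long} and \ref{lem:taper}, and a construction in which one Gauss--Seidel sweep turns the multiplier through a right angle with almost no loss of length.

{\bf Organization.} Section \ref{sec:pre} collects the assumptions and basic estimates. Section \ref{sec:upper} proves the accelerated rate and Section \ref{sec:lower} the lower bound. Section \ref{sec:conc} states what remains open.

\section{Preliminaries}\label{sec:pre}

\begin{assumption}\label{as1}
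There is a pair $(x^*,\lambda^*)$ with $\sum_iA_ix_i^*=b$ and $A_i^\top\lambda^*\in\partial f_i(x_i^*)$ for all $i$. The $x_1$-subproblems in \eqref{admm} have solutions.
\end{assumption}

\begin{assumption}\label{as2}
For $i\ge2$, $f_i$ is strongly convex with modulus $\sigma_i>0$, and $\sum_{i\ge2}\|A_i\|^2/\sigma_i\le L$ for some $L>0$.
\end{assumption}

{\bf Notations.} The letters $c,C$ denote positive absolute constants, which may change from line to line. We put $\Delta x^k=x^k-x^{k-1}$ and
\[
\|x\|_\sigma^2=\sum_{i\ge2}\sigma_i\|x_i\|^2,\qquad d_k=\|\Delta x^k\|_\sigma,\qquad R^2=\|\lambda^0-\lambda^*\|^2+\frac1L\|x^0-x^*\|_\sigma^2 .
\]
Multiplying $f$, $\lambda^0$ and all $\gamma_k$ by $a>0$ preserves the primal iterates and replaces $(L,R)$ by $(L/a,aR)$. We may thus normalize $L$. In the rest of this section and in the lemmas and proofs of Section \ref{sec:upper} we take $L=1$.

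The $i$-th subproblem is solved by $x_i^k$ if and only if $A_i^\top\mu_i^k\in\partial f_i(x_i^k)$, where
\begin{equation}\label{opt}
\mu_i^k:=\lambda^{k-1}-\gamma_k\Big(r^{k-1}+\sum_{l\le i}A_l\Delta x_l^k\Big)=\lambda^k+\gamma_k\sum_{l>i}A_l\Delta x_l^k .
\end{equation}
We abbreviate $\mu^k=\mu_1^k$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{close}
\sum_{i\ge2}\|A_i\Delta x_i^k\|\le d_k,\qquad\|\mu_i^k-\lambda^k\|\le\gamma_kd_k,\qquad\|\mu_i^k-\mu^k\|\le\gamma_kd_k .
\end{equation}
Define the negative dual function and its affine minorants by
\[
F(u)=\sup_x\Big\{\Big\langle u,\sum_iA_ix_i-b\Big\rangle-f(x)\Big\},\qquad\ell_k(u)=\ip{u}{r^k}-f(x^k)\quad(k\ge1).
\]
Then $\min F=F(\lambda^*)=-f(x^*)$. For $i\ge2$ the supremum over $x_i$ is attained at a unique point $x_i(u)$, and $x_i(\lambda^*)=x_i^*$. Strong convexity yields
\begin{equation}\label{minor}
\ell_k(u)+\tfrac12\|x^k-x(u)\|_\sigma^2\le F(u),\qquad0\le F(\mu^k)-\ell_k(\mu^k)\le\tfrac12\gamma_k^2d_k^2 .
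\end{equation}
For the last inequality, note that $x_1^k$ attains the supremum over $x_1$ at $u=\mu^k$, while block $i\ge2$ contributes at most $\|A_i^\top(\mu^k-\mu_i^k)\|^2/(2\sigma_i)$ to the difference.

\section{Accelerated Non-Ergodic Convergence Rate of ADMM}\label{sec:upper}

Let $\tau_k=\frac1{25}\,4^{-(3/2)^{k-1}}$. Thus $\tau_1=\frac1{100}$, $\tau_2=\frac1{200}$ and $\tau_k^2=25\tau_{k-1}^3$. Given $n\ge1$, let $m\ge2$ be minimal with $\tau_m\le64^{-n}$. Put $H_k=\tau_1+\cdots+\tau_k$ and $H=H_m\in[\frac32\tau_1,2\tau_1]$. Define finite sequences
\begin{equation}\label{sched}
\Gamma_0=(\tau_1,\ldots,\tau_m),\qquad\Gamma_{\nu+1}=(\Gamma_\nu,\ \rho^{\nu-1}H,\ \Gamma_\nu),\quad0\le\nu<n .
\end{equation}
We call a copy of $\Gamma_0$ a \emph{taper}, and the middle entry of $\Gamma_{\nu+1}$ a \emph{long step of level $\nu$}. Every long step is at least $\tau_1/2$. Set
\[
E_k(u)=\|\lambda^k-u\|^2+\frac{\tau_1}2\|x^k-x(u)\|_\sigma^2 .
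\]
The first lemma shows that an iteration with an arbitrarily large penalty obeys the basic inequality of a subgradient step.

\begin{lemma}\label{lem:long}
If $k\ge1$ and $h:=\gamma_{k+1}\ge\tau_1/2$, then for all $u\in\operatorname{dom}F$,
\[
E_{k+1}(u)+2h\big(\ell_k(\lambda^k)-F(u)\big)\le\|\lambda^k-u\|^2+h^2\|r^k\|^2 .
\]
\end{lemma}

\begin{proof}
The sweep does not increase $\LCal_h(\cdot\,;\lambda^k)$. Hence
\begin{align*}
\|\lambda^{k+1}-u\|^2&=\|\lambda^k-u\|^2+2h\LCal_h(x^{k+1};\lambda^k)+2h\ell_{k+1}(u)\\
&\le\|\lambda^k-u\|^2-2h\ell_k(\lambda^k)+h^2\|r^k\|^2+2h\ell_{k+1}(u).
\end{align*}
Now apply the first inequality of \eqref{minor}.
\end{proof}

The next lemma shows that a taper obeys the basic inequality of a proximal point step of size $H$.

\begin{lemma}\label{lem:taper}
If iterations $k-m+1,\ldots,k$ form a taper, then for all $u\in\operatorname{dom}F$,
\[
\|\lambda^k-u\|^2+2H\big(\ell_k(\lambda^k)-F(u)\big)+H^2\|r^k\|^2+\frac{\tau_1^2}{3\tau_m}d_k^2\le E_{k-m}(u).
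\]
\end{lemma}

\begin{proof}
Number the iterations of the taper by $k=1,\ldots,m$, and let
\[
W_k=\|\lambda^k-u\|^2+2H_k\big(\ell_k(\lambda^k)-F(u)\big)+H_k^2\|r^k\|^2 .
\]
We prove $W_k+\tau_1^2d_k^2/(3\tau_k)\le E_0(u)$ by induction. The multiplier update gives
\begin{equation}\label{ident}
\|\lambda^k-u\|^2+2\tau_k\big(\ell_k(\lambda^k)-\ell_k(u)\big)+\tau_k^2\|r^k\|^2=\|\lambda^{k-1}-u\|^2 .
\end{equation}
The case $k=1$ follows from \eqref{ident}, \eqref{minor} and $d_1^2\le3\|x^1-x(u)\|_\sigma^2+\frac32\|x^0-x(u)\|_\sigma^2$.

Let $k\ge2$, $e=\|A_1\Delta x_1^k\|$ and $z=\tau_{k-1}d_{k-1}(e+d_k)$. By convexity and \eqref{close},
\[
\ell_k(\lambda^{k-1})-\ell_{k-1}(\lambda^{k-1})\le\sum_i\ip{\lambda^{k-1}-\mu_i^{k-1}}{A_i\Delta x_i^k}\le z .
\]
As in \cite[Lemma 4.1]{LMZ}, we compare consecutive optimality conditions. Strong monotonicity and \eqref{opt} give
\[
d_k^2\le\sum_i\ip{\mu_i^k-\mu_i^{k-1}}{A_i\Delta x_i^k}\le z-\frac{\tau_k}2\Big(\|r^k\|^2-\|r^{k-1}\|^2+\sum_i\|A_i\Delta x_i^k\|^2\Big).
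\]
Combine these two bounds with \eqref{ident}, $\ell_k\le F$ and $\ell_k(\lambda^{k-1})=\ell_k(\lambda^k)+\tau_k\|r^k\|^2$ to get
\begin{align*}
W_k-W_{k-1}&\le2H_{k-1}\big(\ell_k(\lambda^{k-1})-\ell_{k-1}(\lambda^{k-1})\big)+H_{k-1}^2\big(\|r^k\|^2-\|r^{k-1}\|^2\big)\\
&\le\frac{2H_{k-1}H_k}{\tau_k}z-H_{k-1}^2\Big(e^2+\frac{2d_k^2}{\tau_k}\Big)\\
&\le\frac{2H_k^2\tau_{k-1}^2}{\tau_k^2}d_{k-1}^2-H_{k-1}^2\Big(\frac2{\tau_k}-1\Big)d_k^2\ \le\ \frac{8\tau_1^2}{25\tau_{k-1}}d_{k-1}^2-\frac{\tau_1^2}{\tau_k}d_k^2 .
\end{align*}
Since $8/25<1/3$, the induction is complete.
\end{proof}

Now run \eqref{admm} with the penalties $\Gamma_n$. Let $\mathcal K$ be the set of iterations at which a taper ends, and put
\[
\mathcal U=\{\lambda^*\}\cup\{\mu^k:k\in\mathcal K\}\subset\operatorname{dom}F,\qquad\bar E=\max_{k\in\mathcal K}E_{k-m}(\lambda^*),
\]
\[
P_k(u;a)=\|\mu^k-u\|^2+2a\big(F(\mu^k)-F(u)\big)+a^2\|r^k\|^2 .
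\]

\begin{lemma}\label{lem:join}
We have $d_k^2\le C\tau_m\bar E$ for $k\in\mathcal K$. Moreover, the following hold with $\delta=C\rho^n\tau_m\bar E$ for all $u\in\mathcal U$. If iteration $k+1$ is a long step $h$, then
\begin{equation}\label{long2}
E_{k+1}(u)+2h\big(F(\mu^k)-F(u)\big)\le\|\mu^k-u\|^2+h^2\|r^k\|^2+\delta .
\end{equation}
If iterations $s+1,\ldots,k$ form a copy of $\Gamma_\nu$ in the recursion \eqref{sched}, then
\begin{equation}\label{inv}
P_k(u;\rho^\nu H)\le E_s(u)+13^\nu\delta .
\end{equation}
\end{lemma}

\begin{proof}
Let $k\in\mathcal K$. By \eqref{close} and \eqref{minor},
\begin{equation}\label{err}
\|\mu^k-\lambda^k\|\le\tau_md_k,\qquad|F(\mu^k)-\ell_k(\lambda^k)|\le\tau_md_k\|r^k\|+\tfrac12\tau_m^2d_k^2 .
\end{equation}
As $F(\mu^k)\ge F(\lambda^*)$, it follows that $2H(\ell_k(\lambda^k)-F(\lambda^*))\ge-\frac12H^2\|r^k\|^2-3\tau_m^2d_k^2$. Lemma \ref{lem:taper} at $u=\lambda^*$ then gives
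\[
\|\lambda^k-\lambda^*\|^2+\tfrac12H^2\|r^k\|^2+\frac{\tau_1^2}{4\tau_m}d_k^2\le\bar E .
\]
This bounds $d_k$, and shows that $\|r^k\|$ and $\|\lambda^k-u\|$, $u\in\mathcal U$, are at most $C\bar E^{1/2}$. By \eqref{err}, replacing $\lambda^k$ and $\ell_k(\lambda^k)$ by $\mu^k$ and $F(\mu^k)$ in Lemmas \ref{lem:long} and \ref{lem:taper} costs at most $\delta$. This proves \eqref{long2} and the case $\nu=0$ of \eqref{inv}.

Assume \eqref{inv} for $\nu$. Put $a=\rho^\nu H$, $h=a/\rho$ and $\delta'=13^\nu\delta$. Consider a copy of $\Gamma_{\nu+1}$ that starts after iteration $s$ and whose halves end at $j$ and $k$. The first half gives
\begin{equation}\label{I}
\|\mu^j-u\|^2+2a\big(F(\mu^j)-F(u)\big)+a^2\|r^j\|^2\le E_s(u)+\delta'.
\end{equation}
The second half and \eqref{long2} give
\begin{equation}\label{II}
P_k(u;a)+2h\big(F(\mu^j)-F(u)\big)\le\|\mu^j-u\|^2+h^2\|r^j\|^2+2\delta'.
\end{equation}
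Adding \eqref{II} at $u=\mu^j$ and at $u=\mu^k$ cancels the distances:
\begin{equation}\label{III}
2(a-h)\big(F(\mu^k)-F(\mu^j)\big)+2a^2\|r^k\|^2\le2h^2\|r^j\|^2+4\delta'.
\end{equation}
Add \eqref{I}, \eqref{II} and $\rho$ times \eqref{III}. We have $\rho(a-h)=a+h$, $2a+h=\rho a$ and $1+2\rho=\rho^2$. So $F(\mu^j)$ and $\|r^j\|^2$ drop out, leaving
$P_k(u;\rho a)\le E_s(u)+(3+4\rho)\delta'$. Finally, $3+4\rho<13$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let Assumptions \ref{as1} and \ref{as2} hold, and let $n$ exceed an absolute constant. Run \eqref{admm} with the penalties $\Gamma_n/L$, which takes $t=2^n(m+1)-1$ iterations. Then
\[
\|r^t\|\le100LR\,\rho^{-n},\qquad|f(x^t)-f(x^*)|\le CLR\,(R+\|\lambda^*\|)\,\rho^{-n},
\]
and $F(\mu^t)-F(\lambda^*)\le100LR^2\rho^{-n}$. Here $\rho^{-n}\le C(\log\log t/t)^\alpha$.
\end{theorem}

\begin{proof}
Suppose that iteration $s$ is a long step of level $\nu$, and that the copy of $\Gamma_\nu$ before it starts after iteration $s'$. Adding \eqref{long2} and \eqref{inv} at $u=\lambda^*$ gives $E_s(\lambda^*)\le E_{s'}(\lambda^*)+2\cdot13^\nu\delta$. Either $s'=0$ or $s'$ is a long step of higher level. Therefore $\bar E\le R^2+13^n\delta$.

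Since $13\rho<32$ and $\tau_m\le64^{-n}$, we have $13^n\delta\le C2^{-n}\bar E\le\bar E/2$ for large $n$. Hence $\bar E\le2R^2$, and \eqref{inv} gives
\[
\|\mu^t-\lambda^*\|^2+2\rho^nH\big(F(\mu^t)-F(\lambda^*)\big)+\rho^{2n}H^2\|r^t\|^2\le2R^2 .
\]
As $H\ge3/200$, the bounds on $r^t$ and $F(\mu^t)$ follow. For the objective, \eqref{minor} gives
\[
\ip{\lambda^*}{r^t}\le f(x^t)-f(x^*)=\ip{\mu^t}{r^t}+F(\lambda^*)-\ell_t(\mu^t)\le\ip{\mu^t}{r^t}+\tfrac12\tau_m^2d_t^2,
\]
where $\|\mu^t\|\le\|\lambda^*\|+\sqrt2R$ and $d_t^2\le C64^{-n}R^2$. Finally, $m=O(\log n)$ and $\rho^{-n}=((m+1)/(t+1))^\alpha$.
\end{proof}

\begin{remark}
The optimality measure of \cite{LMZ} is $\|r^t\|^2$ plus fixed multiples of $\|A_i\Delta x_i^t\|^2$, $i\ge2$. It is shown there to be $o(1/t)$. The proof above bounds it by $O((\log\log t/t)^{2\alpha})$, and $2\alpha>2.54$.
\end{remark}

\section{Lower Bound on the Convergence Rate of ADMM}\label{sec:lower}

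Fix $t\ge2$, arbitrary penalties $\gamma_1,\ldots,\gamma_t>0$, and $0<\eps\le1/200$. Put $K=\eps^{-2}$, $\kappa=4/\eps$ and $\gamma_0=0$. We first prescribe a path for the multiplier, then build a problem on which \eqref{admm} follows it, and finally choose the path so that its speed stays large.

{\bf The path.} A \emph{run} is a maximal interval of iterations with $\gamma_k>K$. Select any family of runs that includes the run containing $t$, if there is one. Partition $\{0,\ldots,t\}$ into consecutive \emph{stages} $j=1,\ldots,J$ as follows. Each iteration of a selected run is a stage, called a \emph{jump}. It is an \emph{opening jump} if it begins the run, and a \emph{later jump} otherwise. Each maximal interval of the remaining indices is a stage, called a \emph{drift}. Stage 1 is a drift, and every other drift begins with a penalty at most $K$.

Let $h_j$ be the sum of the penalties in stage $j$. Let $\omega_j=\eps$ for a drift and $\omega_j=\max\{h_j^{-1/2},\eps/t\}$ for a jump, and put $\eps_j=\max_l2^{-|j-l|}\omega_l$. Then
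\begin{equation}\label{eps}
\eps/t\le\eps_j\le\eps,\qquad\eps_{j\pm1}\le2\eps_j,\qquad\eps_j=\eps\ \text{ for drifts},\qquad\eps_j^2h_j\ge1\ \text{ for jumps}.
\end{equation}
Starting from $D_0=1$, define speeds $g_j$ and distances $D_j$ by
\begin{equation}\label{speed}
\begin{aligned}
&\text{drift:}&&g_j=\frac{D_{j-1}}{h_j+\kappa},&&D_j=\kappa g_j;\\
&\text{opening jump:}&&g_j=\frac{1-\eps-\kappa/h_j}{1+2\eps_j}\,g_{j-1},&&D_j=h_jg_j;\\
&\text{later jump:}&&g_j=\frac{1+h_{j-1}/h_j}{1+2\eps_j}\,g_{j-1},&&D_j=h_jg_j.
\end{aligned}
\end{equation}
For every jump, $\kappa/h_j\le4\eps$ and $g_{j-1}\le1.1g_j$.

Let $e_1,\ldots,e_J$ be the standard basis of $\br^J$, and let $u_0=e_1$. Define axes $u_j$ and residuals $v_j$ by
\[
u_j=u_{j-1},\quad v_j=g_ju_j\quad\text{(drift)};\qquad u_j=e_j,\quad v_j=\frac{D_{j-1}}{h_j}u_{j-1}-g_ju_j\quad\text{(jump)}.
\]
The path is $z^0=e_1$ and $z^k=z^{k-1}-\gamma_kv_j$ for $k$ in stage $j$. At the end of stage $j$ it is at $D_ju_j$. Thus a drift moves along an axis towards the origin, and a jump moves to a new axis. The primal variables will take the value $\xi^k=e_j$ in stage $j$. Put $\Delta^k=\xi^k-\xi^{k-1}$. We call $k\ge1$ a \emph{switch} if $\Delta^k\ne0$, that is, if $k$ begins a stage.

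We split $v_j=y_j+a_j$, where $y_j=\pm\eps_jg_ju_{j-1}$ with the minus sign exactly for opening jumps. One block will detect the current stage and produce $y_j$. Many small blocks will share the production of $a_j$. We have $\|a_j\|\le2g_j$, and
\begin{equation}\label{open}
0\le\ip{a_j}{u_{j-1}}=\kappa g_{j-1}/h_j+\eps_jg_j\le5\eps g_{j-1}\quad\text{for an opening jump }j.
\end{equation}
Let $Y$ and $A$ be the matrices with columns $y_j$ and $a_j$, and let $\hat z^k=z^k+\gamma_kA\Delta^k$. At a switch into stage $j$,
\begin{equation}\label{zhat}
\hat z^k=D_{j-1}u_{j-1}-\gamma_k(a_{j-1}+y_j)\in\operatorname{span}\{u_{j-2},u_{j-1}\}.
\end{equation}
If $j$ is a jump, then \eqref{speed} and \eqref{zhat} give
\begin{equation}\label{jump}
z^k=\gamma_kg_ju_j,\qquad\hat z^k\perp u_j,\qquad\ip{\hat z^k}{u_{j-1}}=\pm\gamma_k(1+\eps_j)g_j,
\end{equation}
with the same sign as in $y_j$. If $k$ lies in a drift $j$, then $z^k=\zeta u_j$ with $\zeta\ge\kappa g_j$, and
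\begin{equation}\label{drift}
\hat\zeta:=\ip{\hat z^k}{u_j}=
\begin{cases}\zeta+\gamma_k\big((1-\eps)g_j+g_{j-1}\big)&\text{at a switch},\\ \zeta&\text{otherwise}.\end{cases}
\end{equation}

{\bf The problem.} Let $\beta_j=\|a_{j-1}\|^2/2$ and $\eta_j=\eps_jh_jg_j^2/4$ for jumps, and let $\beta_j=\eta_j=0$ for drifts. Define
\[
M=-\frac12\sum_j\|a_j\|^2e_je_j^\top-\sum_{l>j}\ip{a_l}{a_j}e_le_j^\top+\sum_{j\ge2}\beta_j\big(e_je_{j-1}^\top-e_{j-1}e_j^\top\big),
\]
so that $M+M^\top=-A^\top A$. Let $T=\diag(g_j\sqrt{\eps_j})$ and $Q=\diag(g_j/\sqrt{\eps_j})$. With $\iota$ the indicator function of the simplex $\{x\in\br^J:x\ge0,\ \sum_jx_j\le1\}$, put
\[
\psi(x)=\tfrac12\|Qx\|^2+\iota(x),\qquad\phi(x)=\ip{\eta}{x}+\tfrac12\|Tx\|^2+\iota(x).
\]

\begin{lemma}\label{lem:sub}
For $1\le k\le t$,
\[
\pi:=A^\top z^k-\gamma_kM\Delta^k\in\partial\psi(\xi^k),\qquad\pi':=Y^\top\hat z^k-\tfrac1{16}\gamma_kT^2\Delta^k\in\partial\phi(\xi^k).
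\]
\end{lemma}

\begin{proof}
Let $k$ lie in stage $j$, and drop the index $k$. The two claims are equivalent to
\begin{align}
\pi_j-g_j^2/\eps_j&\ge\max\{0,\ \max_{l\ne j}\pi_l\},\label{c1}\\
\pi'_j-\eta_j-\eps_jg_j^2&\ge\max\{0,\ \max_{l\ne j}(\pi'_l-\eta_l)\}.\label{c2}
\end{align}

\emph{Proof of \eqref{c1}.} Since $0\le\beta_l\le\|a_{l-1}\|^2/2$, the definition of $M$ gives
\[
\pi_l\le\ip{a_l}{z}\quad(l<j),\qquad\pi_l\le\ip{a_l}{\hat z}\quad(l>j).
\]
At a switch,
\[
\pi_j=\ip{a_j}{z}+\gamma\big(\tfrac12\|a_j\|^2-\ip{a_j}{a_{j-1}}+\beta_j\big),
\]
and otherwise $\pi_j=\ip{a_j}{z}$. Recall that $a_l\in\operatorname{span}\{u_{l-1},u_l\}$.

If $j$ is a jump, the upper bounds on $\pi_l$, $l\ne j$, are all zero. By \eqref{jump} and \eqref{eps},
\[
\pi_j=-\gamma g_j^2+\frac{\|\hat z-z\|^2}{2\gamma}\ge\frac{\gamma g_j^2}2\big((1+\eps_j)^2-1\big)\ge\eps_jh_jg_j^2\ge g_j^2/\eps_j .
\]
If $j$ is a drift, the only upper bound that can be positive is the one for $l=j+1$. By \eqref{open} it is at most $5\eps g_j\hat\zeta$. Since $a_j=(1-\eps)g_ju_j$ and, at a switch, $\ip{a_{j-1}}{u_j}=-g_{j-1}$, \eqref{drift} gives $\pi_j\ge\frac12(1-\eps)g_j\hat\zeta$. The difference is at least $g_j\hat\zeta/4\ge\kappa g_j^2/4=g_j^2/\eps_j$.

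\emph{Proof of \eqref{c2}.} For a jump, \eqref{jump} shows that the left side is at least
\begin{equation}\label{margin}
\big(1-\tfrac1{16}-\tfrac14-\tfrac1K\big)\gamma\eps_jg_j^2\ge\tfrac12\gamma\eps_jg_j^2 .
\end{equation}
For a drift, \eqref{drift} gives $\pi'_j\ge\eps g_j\zeta\ge\eps g_j^2$, so the left side is nonnegative.

Consider $l=j-1$ at a switch. If $l$ is a drift, then \eqref{jump} gives $\pi'_l\le\gamma\eps g_l(g_l/16-g_j)\le0$. If $l$ is a jump, then $y_l\perp u_{j-1}$, and \eqref{zhat} gives
\[
\ip{y_l}{\hat z}=-\gamma\ip{y_l}{a_l}\le6\eps\,\gamma\eps_lg_l^2 .
\]
Here we used \eqref{open} for an opening jump and $\ip{y_l}{v_l}\ge0$ for a later jump. Hence $\pi'_l\le\gamma\eps_lg_l^2/8$. If $j$ is a drift, then $\gamma\le K<h_l$, so $\pi'_l\le\eta_l$. If $j$ is a jump, then $\eps_l\le2\eps_j$ and $g_l\le1.1g_j$, so $\pi'_l$ is below the right side of \eqref{margin}.

In all other cases with $l\ne j$ we have $\pi'_l=\ip{y_l}{\hat z}$. As $y_l$ is parallel to $u_{l-1}$, this vanishes with two possible exceptions. The first is $l=j+1$ with $j$ a drift, where $y_l$ is a negative multiple of $u_j$ and $\hat\zeta>0$. The second is $l=j-2$ at a switch, with $l$ a drift. There $y_l$ is a positive multiple of $u_{j-2}$, and $\ip{\hat z}{u_{j-2}}\le0$ by \eqref{open} and \eqref{zhat}. In both cases $\pi'_l\le0$.
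\end{proof}

Next we produce the nonsymmetric matrix $M$ from the order of a Gauss--Seidel sweep. Put $w=1/(N-2)$, $M_i=M+(N-i)wA^\top A$ and $S_2=T/4$.

\begin{lemma}\label{lem:sweep}
If $N\ge C(t/\eps)^2$, there are $J\times J$ matrices $B_3,\ldots,B_N$ such that, with $S_i=S_{i-1}+B_i$,
\[
B_i^\top S_i=wM_i,\qquad\|B_iQ^{-1}\|\le Cw\qquad(3\le i\le N).
\]
\end{lemma}

\begin{proof}
The $(l,j)$ entry of $M_i$ vanishes for $|l-j|>2$ and has absolute value at most $Cg_lg_j$. So \eqref{eps} gives
\[
\|T^{-1}M_i^\top T^{-1}\|\le Ct/\eps,\qquad\|T^{-1}M_i^\top Q^{-1}\|\le C .
\]
We proceed by induction, under the hypothesis $S_{i-1}^\top S_{i-1}\succeq T^2/32$. This holds for $i=3$ and implies $\|TS_{i-1}^{-1}\|\le6$. By the choice of $N$, the matrix $Z=wS_{i-1}^{-\top}M_i^\top S_{i-1}^{-1}$ has norm at most $1/8$. The map $X\mapsto Z-X^\top X$ is then a contraction of the ball $\|X\|\le1/4$ into itself. Let $X$ be its fixed point, and set $B_i=XS_{i-1}$. Then
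\[
S_i^\top B_i=S_{i-1}^\top(X+X^\top X)S_{i-1}=wM_i^\top .
\]
Thus $B_i=w(I+X)^{-\top}S_{i-1}^{-\top}M_i^\top$, and $\|B_iQ^{-1}\|\le8w\|T^{-1}M_i^\top Q^{-1}\|\le Cw$.

It remains to restore the hypothesis when $i<N$. For $3\le l\le i$,
\[
S_l^\top S_l-S_{l-1}^\top S_{l-1}=w(M_l+M_l^\top)-B_l^\top B_l=w\big(2(N-l)w-1\big)A^\top A-B_l^\top B_l .
\]
The coefficients of $A^\top A$ add up to $(i-2)w(1-(i-1)w)\ge0$. Also
$\sum_lB_l^\top B_l\preceq CwQ^2\preceq Cw(t/\eps)^2T^2\preceq T^2/32$. Hence $S_i^\top S_i\succeq T^2/16-T^2/32$.
\end{proof}

\begin{lemma}\label{lem:inst}
There is an absolute constant $L_0\ge1$ with the following property. For $N\ge C(t/\eps)^2$ there are a convex quadratic program satisfying Assumptions \ref{as1} and \ref{as2} with $L=L_0$, and a starting point with $1\le R^2\le2$, such that $\|r^k\|\ge g_j$ whenever $k\ge1$ lies in stage $j$.
\end{lemma}

\begin{proof}
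Take $b=0\in\br^{2J}$ and
\[
A_1=\begin{pmatrix}0\\I\end{pmatrix},\ f_1=0;\qquad
A_2=\begin{pmatrix}Y\\S_2\end{pmatrix},\ f_2=\phi;\qquad
A_i=\begin{pmatrix}wA\\B_i\end{pmatrix},\ f_i=w\psi\quad(i\ge3).
\]
Every $f_i$ is minimized at $0$, so we may take $(x^*,\lambda^*)=(0,0)$. All subproblems have unique solutions. Start from $\lambda^0=(z^0,0)$ and $x_i^0=e_1$.

We claim that $x_i^k=\xi^k$ for $i\ge2$, and that the upper half of $\lambda^k$ is $z^k$. Argue by induction on $k$ and, within an iteration, on $i$. The first subproblem makes the lower half of $\mu_1^k$ zero. If blocks $2,\ldots,i$ take the value $\xi^k$, the first expression in \eqref{opt} gives
\[
\mu_i^k=\big(z^k+\gamma_k(N-i)wA\Delta^k,\ -\gamma_kS_i\Delta^k\big).
\]
Then $A_2^\top\mu_2^k=\pi'$, and $A_i^\top\mu_i^k=w\pi$ for $i\ge3$ by Lemma \ref{lem:sweep}. By Lemma \ref{lem:sub}, $\xi^k$ solves the $i$-th subproblem. So the upper half of $r^k$ is $(Y+A)\xi^k=v_j$. This proves the claim, and $\|r^k\|\ge\|v_j\|\ge g_j$.

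Finally, take $Tx_2$ and $\sqrt w\,Qx_i$ ($i\ge3$) as new variables. This does not affect the residuals, and it makes $\sigma_i=1$. Each row of $Y$ and $A$ has at most three nonzero entries. Therefore the sum in Assumption \ref{as2} is
\[
\|A_2T^{-1}\|^2+\sum_{i\ge3}\|A_iQ^{-1}\|^2/w\le C+(N-2)Cw\le L_0 .
\]
Since $g_1\le\eps/4$, we have $1\le R^2\le1+\eps g_1^2+g_1^2/\eps\le2$.
\end{proof}

{\bf The choice of runs.} The next lemma shows that a selected run carries the path almost as far as one step with the same total penalty would, whatever the length and shape of the run.

\begin{lemma}\label{lem:run}
There is an absolute constant $c_1>0$ such that the following holds with $\theta=2^{-c_1\eps}$. If stage $i$ is a drift, stages $i+1,\ldots,j$ are jumps and $s=h_{i+1}+\cdots+h_j$, then $D_j\ge\theta sg_i$. In particular, $g_j\ge\theta g_i$.
\end{lemma}

\begin{proof}
Let $I=\{i+1,\ldots,j\}$. By \eqref{speed},
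\[
D_j\ge(1-5\eps)\exp\Big(-2\sum_{l\in I}\eps_l\Big)\,V g_i,\qquad V:=h_{i+1}\prod_{l=i+2}^j\Big(1+\frac{h_l}{h_{l-1}}\Big).
\]
Induction on $j$ gives $V\ge s$. Choose $l_*\in I$ maximizing $h_l$. For $l\ne l_*$ let $l'$ be the neighbour of $l$ in the direction of $l_*$. Rearranging the product gives $V=h_{l_*}\prod_{l\ne l_*}(1+h_l/h_{l'})$.

Let $\nu$ be the number of $l\ne l_*$ with $h_l\ge h_{l'}/2$. Then $V\ge(3/2)^\nu h_{l_*}$. Moreover, $I$ splits into at most $\nu+2$ strings, along each of which $h_l$ at least halves at every step away from $l_*$. Summing geometric series and using $h_l>K$, we get
\[
s\le2(\nu+2)h_{l_*},\qquad\sum_{l\in I}\omega_l\le\frac{(\nu+2)\eps}{1-2^{-1/2}}+\eps\le4(\nu+2)\eps .
\]
By the definition of $\eps_l$, we have $\sum_{l\in I}\eps_l\le3\sum_{l\in I}\omega_l+2\eps\le13(\nu+2)\eps$. Therefore
\[
\frac{D_j}{sg_i}\ge(1-5\eps)\,e^{-26(\nu+2)\eps}\max\Big\{1,\frac{(3/2)^\nu}{2\nu+4}\Big\}.
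\]
Since $e^{26\eps}\le e^{0.13}<3/2$, the product of the last two factors is at least $1$ once $\nu$ exceeds an absolute constant. For smaller $\nu$ it is at least $e^{-C\eps}$.
\end{proof}

Consider a list $(G_0,s_1,G_1,\ldots,s_n,G_n)$ with $G_i>0$ and $s_i\ge0$. For $I\subset\{1,\ldots,n\}$, deleting the entries $s_i$, $i\in I$, cuts the list into $|I|+1$ pieces. Define the \emph{cost} of $I$ as the product of the sums of these pieces, divided by $\prod_{i\in I}(\theta s_i)$. The cost is $+\infty$ if the denominator vanishes. Let $U$ be the minimum cost. It is positively homogeneous of degree one in the list.

\begin{lemma}\label{lem:select}
Let $\theta=2^{-\delta}$ with $\delta\ge0$. If $G_i\le n_i^{\alpha+\delta}$ for some $n_i>0$, then $U\le(n_0+\cdots+n_n)^{\alpha+\delta}$.
\end{lemma}

\begin{proof}
We begin with a scalar inequality. Let $q=1/\alpha$. Then
\begin{equation}\label{scalar}
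\varphi(x):=x^q+\Big(\frac{1-x}{1+x}\Big)^q\ge1\qquad(0\le x\le1).
\end{equation}
Indeed, $\varphi'$ has the sign of
\[
\chi(x)=(1-q)\log\frac{1-x}{x(1+x)}+\log\frac{(1+x)^2}2 .
\]
Since $x(1-x^2)\chi'(x)=2x(1-x)-(1-q)(1+2x-x^2)$ is quadratic, $\chi$ has at most three zeros in $(0,1)$. One of them is $1/\rho$. As $\varphi=1$ at $0$, $1/\rho$ and $1$, there is exactly one more in each of $(0,1/\rho)$ and $(1/\rho,1)$. Since $\chi>0$ near $0$ and $\chi<0$ near $1$, \eqref{scalar} follows.

We now use induction on $n$. The case $n=0$ is trivial. For $n=1$, homogeneity and symmetry allow us to assume $n_0+n_1=1$ and $n_1\le1/2$. Put $x=n_0^\alpha$ and $y=n_1^\alpha$. Then $G_0\le x$ and $G_1/\theta\le y$, so
\[
U\le\min\{x+y+s_1,\ xy/s_1\}.
\]
By \eqref{scalar}, $y\le(1-x)/(1+x)$, that is, $x+y+xy\le1$. Comparing $s_1$ with $xy$ gives $U\le1$.

Let $n\ge2$ and fix the $G_i$. The function $U$ is positive and continuous in $s\in[0,\infty)^n$. It tends to zero at infinity: along a subsequence on which each $s_i$ is bounded or diverges, cut at those that diverge. So we may assume that $s$ maximizes $U$.

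Some optimal set $I$ is then neither empty nor full. Suppose not. If the full set is not optimal, a small increase of $s_1$ increases $U$. If it is optimal, all $s_i$ are positive. A small change of $(s_1,s_2)$ that increases the sum and decreases the product then raises the costs of both the empty and the full set, and so increases $U$. Both cases contradict maximality.

Fix such an $I$. No further cut inside a piece lowers the cost, so the sum of each piece equals its own minimum cost. By induction this sum is at most $(\sum n_i)^{\alpha+\delta}$, with $i$ ranging over the piece. Replace each piece by its sum. The new list has $|I|<n$ entries $s_i$ and the same minimum cost. A second use of the induction hypothesis completes the proof.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $t\ge2$, $L>0$ and $N\ge Ct^2\log^2t$. For all penalties $\gamma_1,\ldots,\gamma_t>0$ there are an $N$-block convex quadratic program satisfying Assumptions \ref{as1} and \ref{as2}, and a starting point with $R=\|\lambda^*\|>0$, for which the iterates of \eqref{admm} are unique and satisfy
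\[
\min_{1\le k\le t}\|r^k\|\ge\frac{c\,LR}{t^\alpha\log^2t},\qquad f(x^t)-f(x^*)\ge\frac{c\,LR^2}{t^\alpha\log^2t}.
\]
If the penalties are monotone, $t^\alpha\log^2t$ can be replaced by $t$ in both bounds.
\end{theorem}

\begin{proof}
By scaling, assume $L=L_0$. Take $\eps=1/(200\log_2t)$ and $\delta=c_1\eps$.

Set aside the run containing $t$, if there is one. Let $s_1,\ldots,s_n$ be the total penalties of the other runs. These runs separate $n+1$ possibly empty intervals of iterations with penalties at most $K$. For $i=0,\ldots,n$, let $G_i$ be $\kappa$ plus the total penalty of the $i$-th interval, and let $n_i$ be one plus its length. Then $G_i\le Kn_i\le Kn_i^{\alpha+\delta}$ and $\sum_in_i\le t+1$.

Select the runs in a set $I$ of minimum cost, together with the run set aside. The drifts correspond to the pieces, and for a drift $j$ the number $h_j+\kappa$ is at most the sum of its piece. Truncate the list at the end of that piece. The restriction of $I$ is optimal for the truncated list, since otherwise $I$ could be improved. By \eqref{speed} and Lemma \ref{lem:run}, $1/g_j$ is at most the cost of this restriction. Lemma \ref{lem:select} therefore gives $1/g_j\le K(t+1)^{\alpha+\delta}$ for every drift. Using Lemma \ref{lem:run} for the jumps, we obtain for all stages
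\[
g_j\ge\frac\theta{K(t+1)^{\alpha+\delta}}\ge\frac c{t^\alpha\log^2t}.
\]
Lemma \ref{lem:inst} now gives the bound on the residuals.

In that instance $f\ge0$, $b=0$ and $\lambda^*=0$. Let $\bar\lambda=Rr^t/\|r^t\|$. Add $\ip{\bar\lambda}{A_ix_i}$ to each $f_i$, and add $\bar\lambda$ to $\lambda^0$. This leaves the primal iterates and $R$ unchanged and gives $\lambda^*=\bar\lambda$. The objective error at $x^t$ becomes at least $\ip{\bar\lambda}{r^t}=R\|r^t\|$.

For monotone penalties take $\eps=1/200$ instead. There is at most one run, and it contains $1$ or $t$. Select it. Every drift has $h_j\le Kt$, and $h_1=0$ if the run contains $1$. Then \eqref{speed} and Lemma \ref{lem:run} give $g_j\ge c/t$ for all $j$, and we conclude as before.
\end{proof}

\begin{remark}\label{rem:two}
The residual bounds of Theorem \ref{thm:lower} fail for $N=2$. Let $L=1$ and $y^k=A_2(x_2^k-x_2^*)$. Comparing \eqref{opt} with Assumption \ref{as1} gives the standard inequality
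\[
\|\lambda^k-\lambda^*\|^2+(\gamma_k^2+2\gamma_k)\|y^k\|^2+\gamma_k^2\|r^k-A_2\Delta x_2^k\|^2\le\|\lambda^{k-1}-\lambda^*\|^2+\gamma_k^2\|y^{k-1}\|^2 .
\]
Monotonicity of $\partial f_2$ gives $\ip{r^k}{A_2\Delta x_2^k}\le0$ for $k\ge2$. With $\gamma_k=k/2$ the inequality telescopes to $\sum_{k\ge2}k^2\|r^k\|^2\le CR^2$. Hence $\min_{k\le t}\|r^k\|\le CRt^{-3/2}$, and $3/2>\alpha$.
\end{remark}

\section{Conclusions}\label{sec:conc}

When all functions but the first are strongly convex, the best exponent that predetermined penalties can guarantee for the iterates of the unmodified ADMM, uniformly in the number of blocks, is $\log_2(1+\sqrt2)$. Attaining it requires penalties that both rise and fall.

The upper bound holds for every $N$, but the hard problems use a number of blocks that grows with $t$. We have not determined the optimal exponent for a fixed $N\ge3$, which may be larger. The lower bound also does not cover averaged outputs, or penalties chosen at random or from the observed iterates. Finally, Theorem \ref{thm:upper} is a guarantee at a prescribed horizon, and the best rate that holds at every iteration remains open.

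\end{document}
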